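\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Adaptivity in Federated Learning with Adversarial Dropouts:
Minimax Rates and an Exponential Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
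\maketitle

\begin{abstract}
FedAvg is known to be minimax optimal when an adversary silences an
$\epsilon$-fraction of the clients in each round. That guarantee measures the
dissimilarity of the clients in the coordinates in which the server takes its
steps. In practice the right scale of each coordinate is unknown and is left to
an adaptive optimizer. We determine what this adaptation costs a server that
receives gradients from its clients.

Suppose that the global objective on $\R^d$ is strongly convex and that the
gradients are exact. Suppose also that, after an unknown diagonal
preconditioning with condition number at most $\kappa$, the objective has
condition number $L/\mu$ and the clients are $(B,0)$-dissimilar. If
$\epsilon(B^2-1)\min\{\kappa,L/\mu\}$ is below a universal constant, FedAvg
converges linearly at a dimension-free rate. Above a larger universal constant,
the minimizer remains identifiable, but the minimax number of rounds is
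$e^{\Theta(d)}$. This barrier disappears if the preconditioner is revealed, or if
the same clients are dropped in every round.

We also show that insensitivity to scale is costly when the given coordinates are
the right ones. For scale-free algorithms, which include undamped Adam and
AdaGrad, the minimax error floor is $\Theta(d\,\epsilon(G^2+\sigma^2))$, a factor
$d$ above that of FedAvg, and breakdown occurs at $\epsilon(B^2-1)\asymp 1/d$.
The proofs show that dropouts alone can turn the minimization of a convex
function into a search for a Brouwer fixed point.
\end{abstract}

\section{Introduction}

Federated learning trains a model on data that stay with the clients
\cite{mcmahan}, and any client may fail to answer in a given round. Su, Xiang, Xu
and Yang \cite{su} modelled these failures by an adversary that sees everything
and silences a possibly different $\epsilon$-fraction of the clients in every
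round. They assumed $(B,G)$-dissimilarity with $\sqrt\epsilon B\le 0.1$ and
gradient noise of level $\sigma$. They proved that the minimax squared gradient
norm has order $\epsilon(G^2+\sigma^2)$, and that a variant of FedAvg attains it
without knowing $\epsilon$.

FedAvg does rely on one piece of knowledge: it takes its steps in the norm in
which the clients are assumed to be similar. Changing the units of some
coordinates changes this norm, and the right units are rarely known. Servers
therefore run adaptive optimizers such as FedAdam \cite{fedopt}, which learn a
step size for each coordinate. If the same clients are always missing, the others
define a fixed objective, and any convergent optimizer can be applied to it. If
the missing clients change, there is no such objective. Can a server then adapt
to unknown scales and keep its tolerance to dropouts?

We show that it cannot, and we determine the price. Write
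\[
\alpha^2=\frac{\epsilon}{1-\epsilon}(B^2-1),\qquad
\delta^2=\frac{\epsilon}{1-\epsilon}(G^2+\sigma^2).
\]
The condition $\sqrt\epsilon B\le0.1$ implies $\alpha\le 0.1$. Throughout, $c$
and $C$ are positive universal constants that may change from line to line.

\begin{theorem}[Informal]\label{thm:informal}
Let $\alpha\le 1/3$.
\begin{itemize}
\item Let $G=\sigma=0$. Let $F$ be $\mu$-strongly convex and $L$-smooth, and let
the dissimilarity condition hold, after an unknown diagonal preconditioning with
condition number at most $\kappa$. The minimax number of rounds needed to reduce
the distance to the minimizer to a small constant fraction of its initial value is
\[
\begin{cases}
\widetilde O(\kappa L/\mu) & \text{if }\alpha^2\min\{\kappa,L/\mu\}\le 1/4,\\
e^{\Theta(d)} & \text{if }\alpha^2\min\{\kappa,L/\mu\}\ge C,
\end{cases}
\]
where in the second line the parameters other than $d$ are fixed.
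\item Let $F$ be non-convex, and let the assumptions hold in the given
coordinates. Among scale-free algorithms, the minimax value of
$\limsup_{T\to\infty}(\E\|\nabla F(\hat\theta)\|)^2$ is
\[
\begin{cases}
\Theta\big(d\,\epsilon(G^2+\sigma^2)\big) & \text{if }\alpha^2d\le 1/16,\\
\infty & \text{if }\alpha^2 d\ge C\text{ and }G>0.
\end{cases}
\]
\end{itemize}
\end{theorem}

The exponential lower bound is our main result.
\begin{itemize}
\item The upper bounds are in Section~\ref{sec:upper}. Plain FedAvg attains the
first of them. Hence no algorithm with subexponentially many rounds tolerates a
value of $\alpha$ more than a constant factor beyond what FedAvg tolerates.
\item The lower bounds are in Section~\ref{sec:lower}. They allow randomized
servers with unlimited memory and computation that see each reply separately. The
hard instances have $O(1/\epsilon)$ clients, of which $O(1)$ are dropped per round.
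\item The barrier needs both unknown scales and time-varying dropouts. If either
is removed, the same instances are solved at a dimension-free linear rate. Thus
the adversary of \cite{su} is exponentially stronger than a static one.
\item The damping constant used in practice does not prevent breakdown. For every
value of it, FedAdam can fail on a convex problem with $G=\sigma=0$ once
$\alpha^2d\ge C$ (Proposition~\ref{prop:adam}).
\end{itemize}

\section{Related work}

\subsection{Client unavailability and Byzantine faults.}
Much of the work on unavailability restricts the pattern of absences, through
bounded inactive periods or probabilistic models \cite{gu,xiang}. We use the
adversarial model of \cite{su}. For a fixed set of Byzantine clients, the error
floor was found in \cite{bucketing}, and the breakdown point under
$(B,G)$-dissimilarity in \cite{allouah}. Client sampling and changing identities
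are treated in \cite{subsampling,dynabro}. These works fix the Euclidean norm in
advance. Their error-floor lower bounds use instances that the server cannot tell
apart. We know of no earlier exponential lower bound on the number of rounds for
an identifiable strongly convex problem in these models.

\subsection{Adaptive and inexact gradient methods.}
Without an adversary, a good diagonal preconditioner for a strongly convex
function can be found efficiently \cite{kunstner}. Scale-freeness was studied in
\cite{orabona} and proposed in \cite{zhuang} as an explanation for the success of
Adam-type methods. Known examples of non-convergence for Adam and sign descent
\cite{amsgrad,ef} concern particular update rules and are repaired by modifying
them. Our bound covers every scale-free rule.

Dropouts produce a gradient error with a relative and an absolute part. This error
model goes back to Polyak \cite{polyak}; see \cite{vernimmen,vasin} for recent
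results in a known norm. Our upper bounds use these standard arguments and the
analysis of sign descent in \cite{bernstein}.

\subsection{Query complexity of fixed points.}
Hirsch, Papadimitriou and Vavasis \cite{hpv} proved that finding a Brouwer fixed
point takes exponentially many queries. Babichenko \cite{babichenko} treated
randomized algorithms, and Rubinstein \cite{rubinstein} used error-correcting
codes to obtain hardness in the Euclidean norm. Lemma~\ref{lem:chain} is a version
of their path construction, and is related to the Lipschitz maps without
approximate fixed points of \cite{bs}. Revealing one random direction per query is
a standard device \cite{carmon}. Our contribution is to make such a map the
response of honest clients whose average objective is strongly convex.

\section{System model}

A server and $M$ clients minimize $F(\theta)=\frac1M\sum_{i=1}^MF_i(\theta)$ over
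$\R^d$. Each $\nabla F_i$ is $L'$-Lipschitz. As in \cite{su}, the local objectives
need not be convex even when $F$ is.

In round $t=0,\dots,T-1$ the server broadcasts $\theta_t$, and client $i$ computes
a stochastic gradient $g_{i,t}$ at $\theta_t$. An adversary that knows the
instance, the history and the current gradients then chooses $\cS_t\subseteq[M]$
with $|\cS_t|\ge(1-\epsilon)M$, where $0<\epsilon\le1/2$. The server receives
$(i,g_{i,t})$ for each $i\in\cS_t$. An \emph{algorithm} is any randomized rule for
choosing the points $\theta_t$ and the output $\hat\theta=\theta_T$. This is the
protocol of \cite{su} with balanced data, all clients invited, and one local step.
Local computation is treated in Corollary~\ref{cor:local}. The adversary is
\emph{static} if $\cS_t$ does not depend on $t$.

Let $P$ be diagonal with $\kappa^{-1}I\preceq P\preceq I$. Write $\|\cdot\|$ for
the Euclidean or operator norm, and $\|g\|_P^2=g^\top Pg$. Let $\cF_t$ be the
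history up to and including the choice of $\theta_t$.

\begin{assumption}[Dissimilarity and noise]\label{ass:BG}
For every $\theta$,
\[
\cV(\theta):=\frac1M\sum_{i=1}^M\|\nabla F_i(\theta)-\nabla F(\theta)\|_P^2
\le (B^2-1)\|\nabla F(\theta)\|_P^2+G^2 .
\]
Moreover, $\E[g_{i,t}\mid\cF_t]=\nabla F_i(\theta_t)$ and
$\frac1M\sum_i\E[\|g_{i,t}-\nabla F_i(\theta_t)\|_P^2\mid\cF_t]\le\sigma^2$.
\end{assumption}

These are the conditions of \cite{su}, imposed on the variable $P^{-1/2}\theta$.
As there, the noise may be dependent across clients. In the strongly convex case
we measure curvature in the same variable.

\begin{assumption}[Curvature]\label{ass:sc}
$F$ is twice continuously differentiable and
$\mu P^{-1}\preceq\nabla^2F\preceq LP^{-1}$. Its minimizer is $\theta^*$.
\end{assumption}

The server may know every scalar parameter, but it does not know $P$.

\medskip
\noindent{\bf Scale-free algorithms.}
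An algorithm is \emph{scale-free} if, for every positive diagonal matrix $D$,
multiplying all received gradients by $D$ leaves its queries and output unchanged.
Sign methods are scale-free. So are FedAdam, FedAdaGrad and FedYogi \cite{fedopt}
with zero damping and zero initial state. They remain so if the mean of the
replies is replaced by a coordinatewise median or trimmed mean.

\section{Algorithms and convergence guarantees}\label{sec:upper}

\noindent{\bf Algorithms.}
Let $v_t=|\cS_t|^{-1}\sum_{i\in\cS_t}g_{i,t}$. All methods start at the origin.
\begin{itemize}
\item FedAvg with preconditioner $P'$ sets $\theta_{t+1}=\theta_t-\eta P'v_t$.
Plain FedAvg has $P'=I$.
\item The sign method takes $n=\lfloor\sqrt T\rfloor$ steps. In each step it
broadcasts the current point $\theta$ for $n$ rounds, averages the vectors $v_t$
into $\bar v$, and moves to $\theta-n^{-1/2}\operatorname{sign}(\bar v)$. It
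outputs one of the $n$ broadcast points uniformly at random. It is scale-free.
\end{itemize}

\subsection{Non-convex functions}

\begin{theorem}\label{thm:sign}
Let Assumption~\ref{ass:BG} hold with $P=I$ and $\alpha^2d\le1/16$, and let
$\Delta=F(0)-\inf F<\infty$. The sign method satisfies
\[
\E\|\nabla F(\hat\theta)\|\le 4\sqrt d\,\delta
+\frac{2\Delta+L'd+4\sqrt d\,\sigma}{\sqrt n}.
\]
\end{theorem}

\subsection{Strongly convex functions}

\begin{theorem}\label{thm:sc}
Let Assumptions~\ref{ass:BG} and~\ref{ass:sc} hold with $G=\sigma=0$ and
$\alpha\le1/3$. Let $0<\zeta\le1/2$ and $\Lambda=\log\frac{\kappa L}{\mu\zeta}$.
The guarantee $\|\hat\theta-\theta^*\|\le\zeta\|\theta^*\|$ is attained
\begin{enumerate}
\item[(a)] by plain FedAvg in $O(\kappa\frac L\mu\Lambda)$ rounds, if
$\alpha^2\min\{\kappa,L/\mu\}\le1/4$;
\item[(b)] by FedAvg with preconditioner $P$ in $O(\frac L\mu\Lambda)$ rounds, if
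$P$ is known;
\item[(c)] by plain FedAvg in $O\big((\frac{L'}{\mu})^2\log\frac{L'}{\mu\zeta}\big)$
rounds, if the adversary is static;
\item[(d)] by a search over preconditioners in
$O\big((1+\log_2\kappa)^d\frac L\mu\Lambda\big)$ rounds, in all cases.
\end{enumerate}
\end{theorem}

The strongly convex theorem of \cite{su} requires $\sqrt\epsilon B$ to be small
compared with the inverse condition number. Part (b) shows, as in
\cite{polyak,allouah}, that no such requirement is needed when the scales are
known. When they are unknown and $\kappa\ge L/\mu$, part (a) and
Theorem~\ref{thm:main} show that $\alpha\asymp\sqrt{\mu/L}$ is the threshold for
efficient learning.

\section{Proofs of the convergence guarantees}

\subsection{Selection bias}

\begin{lemma}\label{lem:bias}
Let $\bar g_t=\frac1M\sum_ig_{i,t}$. Then
$\E[\|v_t-\bar g_t\|_P^2\mid\cF_t]\le\alpha^2\|\nabla F(\theta_t)\|_P^2+\delta^2$.
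If $\sigma=0$, the bound holds without the expectation, and
$\bar g_t=\nabla F(\theta_t)$.
\end{lemma}

\begin{proof}
Suppose that a fraction $p\in(0,\epsilon]$ is dropped. The dropped vectors have
mean $\bar g_t-\frac{1-p}{p}(v_t-\bar g_t)$. Jensen's inequality within each of
the two groups gives
\[
\frac{1-p}{p}\|v_t-\bar g_t\|_P^2\le\frac1M\sum_i\|g_{i,t}-\bar g_t\|_P^2
\le\frac1M\sum_i\|g_{i,t}-\nabla F(\theta_t)\|_P^2 .
\]
The right side has conditional mean at most $\cV(\theta_t)+\sigma^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sign}}
Condition on the start of a step from $\theta$ to $\theta^+$, and let
$g=\nabla F(\theta)$ and $\eta=n^{-1/2}$. The vectors $\bar g_t-g$ are martingale
differences with second moment at most $\sigma^2$. By Lemma~\ref{lem:bias},
$\E\|\bar v-g\|\le\alpha\|g\|+\delta+\eta\sigma$. Also
\[
\ip{g}{\operatorname{sign}\bar v}\ge\|g\|_1-2\|\bar v-g\|_1
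\ge\|g\|-2\sqrt d\,\|\bar v-g\|.
\]
Since $\alpha\sqrt d\le1/4$, smoothness gives
\[
\E F(\theta^+)\le F(\theta)-\tfrac\eta2\|g\|
+2\eta\sqrt d\,(\delta+\eta\sigma)+\tfrac12L'\eta^2d .
\]
Sum over the $n$ steps and divide by $n\eta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}
Write $g=\nabla F(\theta)$ and $x=\theta-\theta^*$. Lemma~\ref{lem:bias} gives
$\|v-g\|_P\le\alpha\|g\|_P$. Together with
$\mu\|x\|_{P^{-1}}\le\|g\|_P\le L\|x\|_{P^{-1}}$, this yields
\begin{equation}\label{eq:certificate}
\tfrac23\mu\|x\|\le\|v\|\le\tfrac43\kappa L\|x\| .
\end{equation}

Suppose that $P\preceq P'\preceq aP$ with $a\alpha^2\le1/4$, and take
$\eta=1/(4aL)$. Since $\nabla^2F\preceq aL(P')^{-1}$,
\[
F(\theta^+)\le F(\theta)-\tfrac\eta2\big(\|g\|_{P'}^2-\|v-g\|_{P'}^2\big)
\le F(\theta)-\tfrac{3\eta}8\|g\|_P^2
\le F(\theta)-\tfrac{3\eta\mu}{4}\big(F(\theta)-F(\theta^*)\big).
\]
Hence
$\|\theta_t-\theta^*\|^2\le\frac{\kappa L}\mu(1-\frac{3\mu}{16aL})^t\|\theta^*\|^2$.
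Taking $P'=P$ and $a=1$ proves (b). Taking $P'=I$ and $a=\kappa$ proves (a) when
$\alpha^2\kappa\le1/4$.

For (d), try every diagonal $P'$ with entries in
$\{2^{-l}:0\le l\le\log_2\kappa\}$. One of them works with $a=2$. Query the last
point of each run, and return the one with the smallest $\|v\|$. By
\eqref{eq:certificate}, this choice loses at most a factor $2\kappa L/\mu$.

Next let $\alpha^2L/\mu\le1/4$. The quantity $\Gamma=\ip gx$ is at least
$\mu\|x\|_{P^{-1}}^2$ and at least $\|g\|_P^2/L$. Therefore
$\ip vx\ge\Gamma-\alpha\|g\|_P\|x\|_{P^{-1}}\ge\Gamma/2$ and
$\|v\|^2\le2\kappa L\Gamma$. With $\eta=1/(4\kappa L)$,
\[
\|x-\eta v\|^2\le\|x\|^2-\eta\Gamma/2\le(1-\eta\mu/2)\|x\|^2,
\]
which completes (a).

For (c), we have $v=\nabla\bar F$, where $\bar F$ is the average objective of the
responding clients. Along the flow $\dot\theta=-P\nabla F$, the function $\bar F$
decreases at least $2/3$ as fast as $F$. Also $\nabla\bar F(\theta^*)=0$. Hence
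\[
\tfrac\mu3\|x\|^2\le\bar F(\theta)-\bar F(\theta^*)\le\tfrac{L'}2\|x\|^2 .
\]
A step with $\eta=1/L'$ decreases $\bar F$ by at least $\|v\|^2/(2L')$. By
\eqref{eq:certificate}, it multiplies $\bar F-\bar F(\theta^*)$ by at most
$1-\frac49(\mu/L')^2$. \qed

\section{Minimax lower bounds}\label{sec:lower}

We first show that Theorem~\ref{thm:sign} is tight.

\begin{theorem}\label{thm:scalefree}
Let $P=I$ and $d\ge36$. There are an adversary and $d$ instances satisfying
Assumption~\ref{ass:BG}, with $F\ge0$ convex and $M=\lceil3/\epsilon\rceil$, such
that for every scale-free algorithm and every $T$, one of the instances has
\[
\big(\E\|\nabla F(\hat\theta)\|\big)^2\ge c\,d\,\epsilon(G^2+\sigma^2).
\]
If $G>0$ and $\alpha^2d\ge C$, the right side can be replaced by any prescribed
number.
\end{theorem}

The instances do not depend on $T$, so one of them attains the bound for
infinitely many $T$. A positive damping constant $\tau_0$ in the update
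$\theta_{t+1}=\theta_t-\eta_tm_t/(\sqrt{\nu_t}+\tau_0)$ destroys exact
scale-freeness, so we treat that case separately.

\begin{proposition}\label{prop:adam}
Let $P=I$, $d\ge36$ and $\alpha^2d\ge C$. Consider FedAdam, FedAdaGrad or FedYogi
started at the origin with zero initial state, with any step sizes $\eta_t\ge0$,
any averaging parameters in $(0,1)$, and any $\tau_0\ge0$. For every sufficiently
large $A$, there are an instance with $F\ge0$ convex and $G=\sigma=0$, and an
adversary, such that $\|\nabla F(\theta_t)\|\ge A/4$ for all $t$.
\end{proposition}

The main lower bound requires no invariance of the algorithm.

\begin{theorem}\label{thm:main}
Let $\alpha\le1/3$ and $\alpha^2\min\{\kappa,L/\mu\}\ge C$. For every algorithm
and every $T$, there are an instance satisfying Assumptions~\ref{ass:BG}
and~\ref{ass:sc} with $G=\sigma=0$, and an adversary, such that
\[
\mathbb P\big[\|\hat\theta-\theta^*\|>c\|\theta^*\|\big]
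\ge1-C(T+1)^2\exp(-c\,\epsilon^2\alpha^2d).
\]
The instance has $M\le C/\epsilon$ clients, and $L'/\mu$ is bounded in terms of
$\epsilon$ and $B$ alone.
\end{theorem}

If the dissimilarity is among the data points that the clients sample, the bound
also holds against arbitrary local computation.

\begin{corollary}\label{cor:local}
Consider $M$ clients that keep no state between rounds. In each round, each of
them receives its own instructions, evaluates $s$ stochastic gradients at
adaptively chosen points, and returns an arbitrary message unless it is dropped.
Each evaluation uses a fresh sample and satisfies $\E g=\nabla F$ and
$\E\|g-\nabla F\|_P^2\le(B^2-1)\|\nabla F\|_P^2$. Let $\alpha\le1/3$ and
$\alpha^2\min\{\kappa,L/\mu\}\ge Cs$. For every algorithm and every $T$, there are
such an instance satisfying Assumption~\ref{ass:sc} and an adversary for which
$\|\hat\theta-\theta^*\|>c\|\theta^*\|$ with probability at least
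\[
1-C(TMs+1)^2\exp(-c\,\epsilon^2\alpha^2d/s^3)-Te^{-\epsilon M/6}.
\]
\end{corollary}

\subsection{Proof sketch and comparison of lower bounds}
Full proofs are in the appendices. They start from losses that pull $\theta$
toward a target $b(\theta)$. The gradient of such a loss has a term from the pull
and a term from the motion of the target. We give each client a staircase
approximation of the target, and stagger the stairs so that only a few targets are
moving at any $\theta$. The adversary drops those clients. The server then sees
the pull alone, which need not be the gradient of any function.

For Theorem~\ref{thm:scalefree}, each coordinate is pulled up toward a level above
three times the root mean square of all coordinates. Most coordinates lie below
this level, whatever $\theta$ is. One coordinate has a much larger weight than the
others, and a scale-free algorithm cannot tell which.

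This argument cannot work for Theorem~\ref{thm:main}. By \eqref{eq:certificate},
the reported field has a zero there, and the server recognizes it on arrival. We
therefore make the zero hard to find. The server sees essentially
$\theta-b(\theta)$, where $b$ has no approximate fixed point before the end of an
exponentially long random path. The true objective keeps the pull only on a hidden
random set $J$ of coordinates. It is strongly convex because $J$ has small density
and each $b_j$ varies slowly. The matrix $P$ discounts the coordinates outside
$J$, so the reported field is close to $\nabla F$ in the $P$-norm. Yet the replies
carry no information about $J$.

The lower bounds of \cite{su,bucketing,allouah} obtain the heterogeneity term from
a fixed set of clients. That cannot work here. For strongly convex objectives this
follows from Theorem~\ref{thm:sc}(c). For scale-free algorithms, suppose that
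$\sigma=0$ and that the local objectives are bounded below, as they are in our
instances. Apply Theorem~\ref{thm:sign} without dropouts to the responding
clients, and then Lemma~\ref{lem:bias}. This bounds the floor against a static
adversary by $\delta^2/(1-\alpha)^2$, with no factor $d$.

\begin{remark}[\bf Higher-order methods]
The proof of Theorem~\ref{thm:main} is unchanged if the responding clients report
derivatives of all positive orders at $\theta_t$; see \eqref{eq:reply}. An
algorithm that commutes with diagonal changes of variables, such as Newton's
method, behaves identically on the hard instance written in the variable
$P^{-1/2}\theta$. It therefore needs exponentially many rounds even when the
assumptions hold with $P=I$, provided that $L/\mu\ge C/\alpha^2$.
\end{remark}

\begin{remark}[\bf Scope]
The lower bounds do not cover clients that report loss values. Client-specific
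queries and local steps are covered only in the model of
Corollary~\ref{cor:local}. The thresholds are sharp up to universal constants, but
we have not determined the best constant in the exponent.
\end{remark}

\appendix

\section{Staggered staircases}\label{app:stairs}

Fix a smooth nondecreasing function $H$ with $H=0$ on $(-\infty,0]$, $H=1$ on
$[1,\infty)$, and $H'\le2$. Given $M\ge2$ and $r\in(0,1]$, put $\omega=r/(M-1)$.
For $i\in[M-1]$ and each integer $l\equiv i\pmod{M-1}$, define
\[
Q_i(x)=(l+1)\omega+rH(x/\omega-l),\qquad x\in[l\omega,\,l\omega+r].
\]
We call the intervals $[l\omega,(l+1)\omega]$ with $l\equiv i$ the \emph{ramps} of
client $i$. The function $Q_i$ is smooth, nondecreasing, and constant between its
ramps. Different ramps have disjoint interiors. Hence
\begin{equation}\label{eq:Q}
x\le Q_i(x)\le x+2r,\qquad\sum_{i<M}Q_i'(x)\le2M,\qquad|Q_i''(x)|\le CM^2/r .
\end{equation}

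Given $F$ and perturbations $h_1,\dots,h_{M-1}$, we set $F_i=F+h_i$ for $i<M$ and
$F_M=F-\sum_{i<M}h_i$. The average of the $F_i$ is exactly $F$, and
\begin{equation}\label{eq:V}
\cV\le\frac2M\Big(\sum_{i<M}\|\nabla h_i\|_P\Big)^2 .
\end{equation}

\section{Proofs of the lower bounds for scale-free algorithms}

\subsection{Proof of Theorem~\ref{thm:scalefree}}
Let $\varphi(x)=\int_{-\infty}^xH(u+1)\,du$ and
$\lambda(\theta)=3\sqrt{1+\|\theta\|^2/d}$. Then $\varphi'=1$ on $[0,\infty)$ and
$\|\nabla\lambda\|\le3/\sqrt d\le1/2$. Fix $A>0$ and $0<\rho\le A/(2d)$. In
instance $j_0\in[d]$, the weights are $a_{j_0}=A$ and $a_j=\rho$ for $j\ne j_0$.
With $r=\rho\sqrt d/A$, define
\[
F(\theta)=\sum_ja_j\varphi(\lambda-\theta_j),\qquad
h_i(\theta)=\sum_ja_j\varphi\big(Q_i(\lambda)-\theta_j\big)-F(\theta).
\]
The function $F$ is convex, because $\lambda$ is convex and $\varphi$ is convex
and nondecreasing. Every $F_i$ has a bounded Hessian and is bounded below.

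\paragraph{The dissimilarity.}
Let $y=A\varphi'(\lambda-\theta_{j_0})\in[0,A]$. Since
$\sum_ja_j\varphi'(\lambda-\theta_j)\le y+\rho d$,
\begin{equation}\label{eq:gradlow}
\|\nabla F\|\ge|\partial_{j_0}F|\ge y/2-3\rho\sqrt d .
\end{equation}
Replacing $\lambda$ by $Q_i(\lambda)$ changes each value of $\varphi'$ by at most
$4r$, and $\sum_ja_j\le2A$. Thus
\[
\|\nabla h_i\|\le8rA+\big(1+Q_i'(\lambda)\big)(y+\rho d+8rA)\frac3{\sqrt d}.
\]
By \eqref{eq:Q} and \eqref{eq:V},
\begin{equation}\label{eq:Vsf}
\cV\le\frac C\epsilon\Big(\frac{y^2}d+\rho^2d\Big).
\end{equation}

\paragraph{The replies.}
The adversary drops client $M$ and each client that has a ramp containing
$\lambda(\theta_t)$. These are at most $3\le\epsilon M$ clients. Every other
client reports $\partial_jF_i=-a_j\varphi'(Q_i(\lambda)-\theta_j)$. The replies in
the $d$ instances therefore differ only by fixed positive diagonal matrices. For a
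given random seed, a scale-free algorithm returns the same $\hat\theta$ in all of
them.

By Markov's inequality, at least $8d/9$ indices have
$\hat\theta_j\le\lambda(\hat\theta)$. If $j_0$ is one of them, then $y=A$, and
\eqref{eq:gradlow} gives $\|\nabla F(\hat\theta)\|\ge A/4$. Averaging over $j_0$,
some instance has $\E\|\nabla F(\hat\theta)\|\ge A/5$.

\paragraph{The choice of $A$.}
With $\rho=A/(2d)$, \eqref{eq:Vsf} gives $\cV\le CA^2/(\epsilon d)$. So
$A^2=c\,d\epsilon G^2$ is allowed. To obtain $A^2=c\,d\epsilon\sigma^2$, use the
same $M$ functions as sample losses, assigned to the clients by a fresh uniform
permutation in each round. Every client then has objective $F$ and noise variance
$\cV$. The adversary drops the holders of the same functions as before. Taking the
larger value of $A$ proves the first claim.

Finally, \eqref{eq:gradlow} and \eqref{eq:Vsf} give
$\cV\le C\|\nabla F\|^2/(\epsilon d)+C\rho^2d/\epsilon$. If $\alpha^2d$ exceeds a
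large enough constant and $G>0$, then Assumption~\ref{ass:BG} holds for every $A$
once $\rho$ is small. \qed

\subsection{Proof of Proposition~\ref{prop:adam}}
Use the instance above with $j_0=1$ and $\rho=A/(2d)$, but replace $h_i$ by
$\psi h_i$, where $\psi=H(\lambda-\theta_1)$. Since $|h_i|\le4rA=2A/\sqrt d$ and
$\|\nabla\psi\|\le3$, we still have $\cV\le CA^2/(\epsilon d)$. Moreover $\cV=0$
unless $\lambda>\theta_1$, in which case $\|\nabla F\|\ge A/4$. So
Assumption~\ref{ass:BG} holds with $G=\sigma=0$. Keep the same adversary.

On a constant input $v$, each of the three optimizers has $m_t=p_tv$ and
$\nu_t=q_t^2v^2$ coordinatewise. The numbers $p_t\ge0$ and $q_t$ do not depend on
$v$, and $\inf_tq_t>0$. Take $A$ so large that $\rho\inf_tq_t\ge\tau_0$. On the
input $v=-a$, all coordinates are nondecreasing. The increment of the first is
$(q_t+\tau_0/\rho)/(q_t+\tau_0/A)\in[1,2]$ times that of each other coordinate.
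So, while this input lasts, the iterate has the form $(x,x',\dots,x')$ with
$0\le x'\le x\le2x'$.

At such a point, $\lambda-\theta_j\ge3\sqrt{1+x'^2}-2x'>1$ for every $j$. Thus
$\psi=1$ nearby, and every responding client again reports $-a$. By induction this
continues forever, and \eqref{eq:gradlow} applies with $y=A$. \qed

\section{Proof of the exponential lower bound}

\subsection{A map with no early fixed point}

\begin{lemma}\label{lem:chain}
There are universal constants $\tau,c_0\in(0,1)$ such that for every $N$ there is
a smooth map $\Phi:\R^N\to\R^N$ with the following properties.
\begin{enumerate}
\item[(i)] $\|\Phi(z)\|_1\le2$ and $\|\Phi(z)-\Phi(z')\|_1\le C\|z-z'\|_\infty$.
Every first or second partial derivative of $\Phi$ has $\ell_1$-norm at most $C$.
\item[(ii)] $\Phi(z)$ depends only on the numbers $\max\{z_n,\tau\}$. Also,
$\Phi_n(z)=0$ unless $n=1$ or $z_{n'}>\tau$ for some $n'$ with $|n'-n|\le1$.
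\item[(iii)] If $z_N\le\tau$, then $\|z-\Phi(z)\|_\infty\ge c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work first with finitely supported sequences indexed by $n\ge1$. Let $\cK$ be
the set of nonnegative sequences supported within two consecutive indices. Put
$\gamma(x)_n=(1-|x-n|)_+$ for $x\ge1$, and $\gamma(x)=e_1$ for $x<1$. Every
nonzero $z\in\cK$ is uniquely $a\gamma(x)$ with $a=\|z\|_1$ and $x\ge1$. Define
\[
\phi(a)=\min\{1,(4a-2)_+\},\quad
\chi(a)=\min\{1,(4a-3)_+\}-\tfrac12,\quad
\iota(z)=\Big(1-4\sum_{n\ge2}z_n\Big)_+,
\]
and
\[
\Psi(z)=\iota(z)e_1+\phi(a)\,\gamma\big(x+\chi(a)\big),\qquad\Psi(0)=e_1 .
\]
If both terms are nonzero, then $a>1/2$ and $\sum_{n\ge2}z_n<1/4$. In that case
$z_1>0$ and $x=1+z_2/a<3/2$, so $\Psi(z)$ is supported in $\{1,2\}$. Hence $\Psi$
maps $\cK$ into $\cK$, and $\|\Psi\|_1\le2$. The map is Lipschitz in $\ell_1$,
because $\phi$ vanishes for $a\le1/2$ and, for $x,x'\ge1$,
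\[
\min\{|x-x'|,1\}\le\|\gamma(x)-\gamma(x')\|_1\le2\min\{|x-x'|,1\}.
\]

Suppose that $\Psi(z)=z$. Then $z\ne0$ and $a=\iota(z)+\phi(a)$.
\begin{itemize}
\item If $\iota(z)=0$, then $x>1$ and $a\in\{2/3,1\}$. So $|\chi(a)|=1/2$ and
$\gamma(x+\chi(a))\ne\gamma(x)$, a contradiction.
\item If $\iota(z)>0$, then $z_1>0$, $z_2<1/4$ and
$z_2=\phi(a)(z_2/a+\chi(a))_+$. Since $\phi(a)<a$, either $a>1$ or $a<2/3$. The
first case gives $z_2\ge1/2$. The second gives $z_2\le z_2\phi(a)/a$, hence
$z_2=0$, $\iota(z)=1$ and $a\ge1$. Both are contradictions.
\end{itemize}
So $\Psi$ has no fixed point. The displacement $\|z-\Psi(z)\|_1$ is at least $1$
for $a\ge3$, and is $1$-periodic in $x$ for $x\ge3$. By compactness it is bounded
below by a positive constant on $\cK$. The same holds in $\ell_\infty$, since
$z-\Psi(z)$ has at most four nonzero entries.

Now let $\pi(z)_n=\big(z_n-\max_{|n'-n|\ge2}(z_{n'})_+\big)_+$. The map $\pi$ takes
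values in $\cK$, fixes $\cK$, is $2$-Lipschitz in $\ell_\infty$, and depends only
on the positive part of $z$. So $\Phi^0=\Psi\circ\pi$ is Lipschitz from
$\ell_\infty$ to $\ell_1$. Since $\pi$ fixes $\Phi^0(z)$,
\[
2\|z-\Phi^0(z)\|_\infty\ge\|\pi(z)-\Psi(\pi(z))\|_\infty\ge c .
\]
Since $|\chi|\le1/2$, we have $\Phi^0_n(z)=0$ unless $n=1$ or $z_{n'}>0$ for some
$|n'-n|\le1$.

Finally, let $\xi_1,\dots,\xi_N$ be independent with a fixed smooth density
supported in $[\tau,2\tau]$. Pad vectors of $\R^N$ with zeros, and let $\Phi(z)$
consist of the first $N$ entries of $\E\,\Phi^0(z-\xi)$. Property (ii) and the
first two bounds in (i) are inherited from $\Phi^0$. The derivative bounds follow
by differentiating the density. If $z_N\le\tau$, no nonzero entry is discarded,
and $\|\Phi(z)-\Phi^0(z)\|_1\le2\tau\operatorname{Lip}(\Phi^0)$. Taking $\tau$
small gives (iii).
\end{proof}

\subsection{The global objective}\label{app:global}

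Let $N=T+1$ and $\vartheta=\min\{c_0/4,\tau^2/12800\}$. Let $q\le1/2$ be a
universal constant, fixed below. An instance is indexed by vectors
$u_1,\dots,u_N\in\{-1,1\}^d$ and a set $J\subseteq[d]$. We call these data
\emph{admissible} if
\[
|\ip{u_n}{u_{n'}}|\le\vartheta d\quad(n\ne n'),\qquad|J|\le2qd .
\]

Let $\varsigma(x)=\int_0^x\big(1-H((|w|-3)/16)\big)\,dw$. This function equals $x$
on $[-3,3]$ and is constant on each side outside $[-20,20]$. It satisfies
$|\varsigma|\le20$, $0\le\varsigma'\le1$ and $|\varsigma''|\le1/8$. Write
$y_j=\varsigma(\theta_j)$, and define
\[
z_n(\theta)=\frac1d\sum_{j=1}^du_{nj}y_j,\qquad
\tilde z_n(\theta)=\frac1{(1-q)d}\sum_{j\notin J}u_{nj}y_j,\qquad
b(\zeta)=\sum_n\Phi_n(\zeta)u_n\in[-2,2]^d .
\]
The global objective is
\[
F(\theta)=\frac12\|\theta\|^2-\sum_{j\in J}y_j\,b_j\big(\tilde z(\theta)\big).
\]

For $\zeta\in\R^N$, let $\cR(\zeta)$ consist of $1$ and all $n$ such that
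$\zeta_{n'}>\tau/2$ for some $|n'-n|\le1$. Suppose that $m$ entries of $z$, or $m$
entries of $\tilde z$, exceed $\tau/2$. Summing them and using Cauchy--Schwarz and
admissibility gives $m\tau/2\le40\sqrt{m+\vartheta m^2}$, so $m\le12800/\tau^2$.
Hence, for a universal integer $R_0$ and every $\theta$,
\begin{equation}\label{eq:R}
|\cR(z)|\le R_0,\qquad|\cR(\tilde z)|\le R_0 .
\end{equation}

We use the following estimate three times. Suppose that, near $\tilde z$, functions
$A_j$ depend only on the entries in $\cR(\tilde z)$, and that their first and
second partial derivatives are at most $K$ in absolute value. We have
$\|\nabla\tilde z_n\|\le2/\sqrt d$ and $\|\nabla^2\tilde z_n\|\le1/d$. So
$A_j(\tilde z(\theta))$ has gradient of norm at most $CK/\sqrt d$ and Hessian of
norm at most $CK/d$. For scalar functions $f_j$, the product rule then gives
\begin{equation}\label{eq:hess}
\Big\|\nabla^2\sum_{j\in J}f_j(\theta_j)A_j(\tilde z)\Big\|
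\le\max_{j\in J}|f_j''A_j|
+CK\Big(\frac1d\sum_{j\in J}\big(f_j^2+f_j'^2\big)\Big)^{1/2}.
\end{equation}
Here the cross terms are bounded by their Frobenius norm, and $C$ does not depend
on $q$.

By Lemma~\ref{lem:chain}, this applies with $f_j=\varsigma$ and $A_j=b_j$. It
gives $\|\nabla^2F-I\|\le1/4+C\sqrt q$. Fix $q$ small enough that
\begin{equation}\label{eq:convex}
\tfrac12I\preceq\nabla^2F\preceq\tfrac32I .
\end{equation}
Since $\|\nabla F(0)\|\le2\sqrt d$, we also have $\|\theta^*\|\le4\sqrt d$.

\subsection{The clients}\label{app:clients}

Take $M=\lceil(4R_0+1)/\epsilon\rceil$. Let $k\ge1$ be a parameter fixed below,
and set $P_{jj}=1$ for $j\in J$ and $P_{jj}=1/k$ otherwise. Use the staircases of
Appendix~\ref{app:stairs} with $r=r_0/\sqrt k$, where $r_0\le\tau/8$ is a universal
constant fixed in Appendix~\ref{app:run}. Apply $Q_i$ to vectors entrywise, and
write $\zeta_i=Q_i(\tilde z)$. For $i<M$, define
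\[
h_i=\sum_{j\in J}y_j\big[b_j(\tilde z)-b_j(\zeta_i)\big]
+(1-q)d\,\ip{\zeta_i-\tilde z}{\Phi(\zeta_i)} .
\]
Because $(1-q)d\,\ip{\tilde z}{\Phi(\zeta_i)}=\sum_{j\notin J}y_jb_j(\zeta_i)$,
\begin{equation}\label{eq:identity}
F+h_i=\frac12\|\theta\|^2-\ip{y}{b(\zeta_i)}+(1-q)d\,\ip{\zeta_i}{\Phi(\zeta_i)} .
\end{equation}

Consider the brackets and the inner product in the definition of $h_i$ as
functions of $\tilde z$. By Lemma~\ref{lem:chain} and \eqref{eq:Q}, they are at
most $Cr$ in absolute value, and locally they depend only on the entries in
$\cR(\tilde z)$. Their derivatives in $\tilde z_n$ are bounded by
$C(1+Q_i'(\tilde z_n))$, and their second derivatives by $CM^2/r$. Moreover,
$\tilde z$ does not depend on the coordinates in $J$. Using \eqref{eq:Q},
\eqref{eq:R} and \eqref{eq:hess}, we obtain
\begin{equation}\label{eq:h}
|h_i|\le Crd,\quad|\partial_jh_i|\le Cr\ \ (j\in J),\quad
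\sum_{i<M}\|\nabla h_i\|\le CM\sqrt d,\quad\|\nabla^2h_i\|\le CM^2/r .
\end{equation}

To have $G=0$, we switch off the perturbations wherever the gradient on $J$ is
small. Let $c_1=(c_0/44)^2$ and $c_2=qc_1/8$, and put
\[
W=\frac1d\sum_{j\in J}(\partial_jF)^2,\qquad\psi=H(2W/c_2-1).
\]
For $j\in J$ we have $\partial_jF=\theta_j-\varsigma'(\theta_j)b_j(\tilde z)$. The
derivatives of $\psi$ vanish unless $W\le c_2$. In that region,
\eqref{eq:convex} gives $\|\nabla W\|\le C/\sqrt d$. Also
\[
\frac d2\,\nabla^2W=\sum_{j\in J}(\nabla\partial_jF)(\nabla\partial_jF)^\top
+\sum_{j\in J}\partial_jF\;\nabla^2\partial_jF .
\]
The first sum is bounded by \eqref{eq:convex}. For the second, apply
\eqref{eq:hess} with $A_j=b_j$ and $f_j=a_j\varsigma'$, where $a_j$ is the value
of $\partial_jF$ at the point considered. We have $\sum_{j\in J}a_j^2\le d$, and
$|a_j|\le22$ whenever $\varsigma'''(\theta_j)\ne0$. So that sum is bounded too.
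Therefore $\|\nabla\psi\|\le C/\sqrt d$ and $\|\nabla^2\psi\|\le C/d$ everywhere.

Define the clients from $F$ and the perturbations $\psi h_i$, as in
Appendix~\ref{app:stairs}. By \eqref{eq:h},
\[
\sum_{i<M}\|\nabla(\psi h_i)\|_P\le CM\sqrt d\,(r+k^{-1/2})\le CM\sqrt{d/k},
\]
so $\cV\le CMd/k$ by \eqref{eq:V}. Moreover $\cV=0$ unless $W\ge c_2/2$, and then
$\|\nabla F\|_P^2\ge c_2d/2$. Hence, for a universal $C_1\ge1$,
\[
\cV(\theta)\le\frac{C_1M}k\|\nabla F(\theta)\|_P^2\qquad\text{for all }\theta .
\]

Choose $k=C_1M/(B^2-1)$. Then Assumption~\ref{ass:BG} holds with $G=\sigma=0$, and
$1\le k\le C/\alpha^2$. The hypothesis of Theorem~\ref{thm:main} ensures
$k\le\kappa$ and $3k\le L/\mu$. By \eqref{eq:convex}, multiplying all objectives
by $2k\mu$ gives Assumption~\ref{ass:sc}, with $L'/\mu\le CkM^3/r$. This known
factor has no effect on the rest of the argument, so we omit it.

\subsection{The adversary}

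At the point $\theta$, the adversary drops the following set $\cD(\theta)$. It
contains client $M$, and each client that has a ramp meeting
$[z_n-\omega,z_n+\omega]$ for some $n\in\cR(z)$. Each of these intervals meets at
most four ramps. Thus $|\cD(\theta)|\le4R_0+1\le\epsilon M$. This rule does not
involve $J$.

Suppose that at a query point $\theta_t$,
\begin{equation}\label{eq:typical}
\|z-\tilde z\|_\infty<\omega\qquad\text{and}\qquad W>c_2,
\end{equation}
and let $i\notin\cD(\theta_t)$. The following hold in a neighborhood of $\theta_t$.
First, $\psi=1$. Second, for $n\in\cR(z(\theta_t))$, the entry $\zeta_{i,n}$ is
constant and equals $Q_i(z_n(\theta_t))$. Third, if $z_n(\theta_t)\le\tau/2$, then
$\zeta_{i,n}\le\tau/2+\omega+2r<\tau$.

By Lemma~\ref{lem:chain}(ii), $\Phi(\zeta_i)$ is therefore locally equal to
$\Phi(Q_i(z(\theta_t)))$ and is supported in $\cR(z(\theta_t))$. So the last term
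of \eqref{eq:identity} is locally constant. Near $\theta_t$ we obtain
\begin{equation}\label{eq:reply}
\partial_jF_i(\theta)=\theta_j-\varsigma'(\theta_j)\,b_j\big(Q_i(z(\theta_t))\big),
\qquad j\in[d].
\end{equation}
This reply does not involve $J$ either.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:run}

Draw $u_1,\dots,u_N$ independently and uniformly. Put each coordinate in $J$
independently with probability $q$. We compare the real run with a \emph{reference
run} of the algorithm that uses the same random seed. In round $t$ of the
reference run, the dropped set is $\cD(\theta_t)$ and the replies are given by
\eqref{eq:reply}, both computed with $u_n$ replaced by $0$ for all $n>t+1$.

Let $\theta_0,\dots,\theta_T$ be the points of the reference run. Then $\theta_t$
is a function of the seed and of $u_1,\dots,u_t$. In particular, the whole run is
independent of $J$. Put
\[
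w_j(\theta)=\theta_j-\varsigma'(\theta_j)b_j(z(\theta)),\qquad
\bar w_j=\min\{|w_j|,1\}.
\]
Consider the event that the data are admissible and that, for every $t\le T$,
\begin{enumerate}
\item[(E1)] $z_n(\theta_t)\le\tau/2$ for all $n>t$;
\item[(E2)] $\|z(\theta_t)-\tilde z(\theta_t)\|_\infty<\omega$;
\item[(E3)] $\frac1d\sum_{j\in J}\bar w_j(\theta_t)^2
\ge\frac qd\sum_{j=1}^d\bar w_j(\theta_t)^2-qc_1/2$.
\end{enumerate}
Admissibility and each of these conditions are controlled by Hoeffding's
inequality. For (E1), $u_n$ is independent of $\theta_t$ and $|y_j|\le20$. For
(E2) and (E3), condition on the seed and on all the $u_n$, and note that
\[
\tilde z_n-z_n=\frac1{(1-q)d}\sum_j\big(q-\mathbf 1\{j\in J\}\big)u_{nj}y_j .
\]
By a union bound, the event fails with probability at most $CN^2e^{-c\omega^2d}$.
Here $\omega^2\ge r_0^2/(kM^2)\ge c\,\epsilon^2\alpha^2$.

Assume that the event holds, and fix $t\le T$. Since $N>t$, (E1) and
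Lemma~\ref{lem:chain}(iii) give $\|z-\Phi(z)\|_\infty\ge c_0$ at $\theta_t$.
Admissibility gives $|\ip{u_n}{b(z)}/d-\Phi_n(z)|\le2\vartheta$. Hence
\[
\frac1d\|y-b(z)\|_1\ge\max_n\frac1d\big|\ip{u_n}{y-b(z)}\big|\ge c_0/2 .
\]
If $|\theta_j|\le3$, then $w_j=y_j-b_j$. Otherwise $|w_j|\ge1$. In both cases
$|y_j-b_j|\le22\,\bar w_j$. By Cauchy--Schwarz,
$\frac1d\sum_j\bar w_j^2\ge c_1$, and then (E3) gives
$\frac1d\sum_{j\in J}w_j^2\ge4c_2$.

For $j\in J$, (E2) and Lemma~\ref{lem:chain}(i) give
$|\partial_jF-w_j|\le C\omega\le Cr_0$. Fix $r_0$ so that this is less than
$\sqrt{c_2}$. The triangle inequality then yields $W(\theta_t)>c_2$. Thus
\eqref{eq:typical} holds at every $\theta_t$.

It follows that the real replies at $\theta_t$ are given by \eqref{eq:reply}. By
(E1), $\cR(z(\theta_t))\subseteq[t+1]$. By Lemma~\ref{lem:chain}(ii), replacing
$u_n$ by $0$ for $n>t+1$ changes neither the dropped set nor these replies. By
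induction, the real run coincides with the reference run.

In particular, $\|\nabla F(\hat\theta)\|^2\ge dW(\theta_T)>c_2d$. By
\eqref{eq:convex},
\[
\|\hat\theta-\theta^*\|>\tfrac23\sqrt{c_2d}\ge\tfrac16\sqrt{c_2}\,\|\theta^*\| .
\]
Averaging over the random data gives one admissible instance for which this holds
with the stated probability over the seed. \qed

\subsection{Proof of Corollary~\ref{cor:local}}

Carry out the construction with $\epsilon'=\epsilon/(2s)$ in place of $\epsilon$,
and call the resulting functions $F_1,\dots,F_{M'}$. An evaluation at $\theta$
returns $\nabla F_I(\theta)$ for a fresh uniform index $I\in[M']$. By
Appendix~\ref{app:clients}, this has the required mean and variance. Call the
evaluation \emph{flagged} if $I\in\cD(\theta)$. The adversary drops all clients
that have a flagged evaluation in the current round, unless there are more than
$\epsilon M$ of them, in which case it drops nobody.

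For admissible data, each evaluation is flagged with conditional probability at
most $\epsilon'$. The number of flagged clients in a round is therefore dominated
by a binomial variable with parameters $M$ and $\epsilon/2$. It exceeds
$\epsilon M$ with probability at most $e^{-\epsilon M/6}$.

List the evaluations in order of round, client and local step. Omit those that a
client makes after its first flagged one in a round, since nothing computed by a
dropped stateless client reaches the server. This leaves at most $TMs$ adaptive
queries. The answer to each is either a flag or $\nabla F_I(\theta)$ with
$I\notin\cD(\theta)$. Treating the indices $I$ as part of the random seed, this is
an algorithm of the kind covered by Appendix~\ref{app:run}, with $TMs$ rounds. It
reproduces the real output unless some round exceeds the budget. Its exponent
satisfies $\omega^2\ge c\,\epsilon'^3(B^2-1)\ge c\,\epsilon^2\alpha^2/s^3$, which
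gives the claim. \qed

\end{document}
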